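\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Collect}{\mathsf{Collect}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Agnostic $Q$-learning Beyond Deterministic Systems:\\ Tight Bounds on the Price of Transition Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online reinforcement learning when the optimal $Q$-function has optimality gap $\rho$ and lies within $\delta\le\rho/4$ of a $d$-dimensional linear function. The problem is easy in deterministic systems if $\delta$ is somewhat below $\rho/\sqrt d$ [Du, Lee, Mahajan and Wang, 2020], and exponentially hard in general MDPs even if $\delta=0$ [Wang, Wang and Kakade, 2021]. We determine what happens in between. Suppose each transition in an episode of length $H$ misses its most likely successor with probability at most $\eta$. Then, up to logarithmic factors, the \emph{logarithm} of the minimax number of trajectories is
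\[
\min\left\{d,\;\; 1+\frac{d\delta^2}{\rho^2}+\min\Big\{H,\ \Big(\frac{\eta H\sqrt d}{\rho}\Big)^{2/3}\Big\}\right\}.
\]
We prove such a characterization for every way of distributing noise over the levels. Our results have three implications:
\begin{enumerate}
\item The noise that can be tolerated over a whole episode at polynomial cost is $\widetilde\Theta(\rho/\sqrt d)$, the same as the tolerable approximation error.
\item A constant number of arbitrary random transitions can be handled in polynomial time. Each one multiplies the sample complexity by $\widetilde\Theta(\sqrt d/\rho)$.
\item General classes of Eluder dimension $d$ have the same thresholds but behave differently above them. The power $2/3$ becomes $1$, and the cost of approximation error jumps from polynomial to $2^{\widetilde\Omega(d)}$.
\end{enumerate}
Our algorithms never need to revisit a state, and they allow random initial states and stochastic rewards.
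\end{abstract}

\section{Introduction}
$Q$-learning with function approximation starts from one modelling assumption: some function in a given class is close to the optimal $Q$-function $Q^*$. A basic theoretical question is when this assumption suffices for efficient exploration.

For deterministic systems there is a sharp answer. \citet{wen2013} treated the case in which the class contains $Q^*$. \citet{du2020agnostic} allowed an approximation error $\delta$. They showed that $O(\dim_E)$ trajectories suffice when $\delta=O(\rho/\sqrt{\dim_E})$, where $\rho$ is the optimality gap and $\dim_E$ is the Eluder dimension, and that this condition on $\delta$ is tight up to logarithmic factors. For general MDPs the answer is negative. \citet{wang2021} proved that $2^{\Omega(\min\{d,H\})}$ trajectories can be necessary even if $Q^*$ is exactly linear in $d$ features and the gap is a constant.

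These results concern two extremes, and many environments lie between them. An actuator may slip once in a long while. A game may be deterministic apart from a few chance moves. It is not clear how much of the deterministic theory should survive. The algorithm of \citet{du2020agnostic} returns to a state by replaying the actions that led to it. A single transition with many outcomes makes this impossible. On the other hand, if most episodes contain no slip, then replay usually succeeds, and one might expect the problem to remain easy.

We show that replay is the wrong guide in both cases. A few transitions with arbitrarily many outcomes cost only a polynomial factor, while slips that affect a vanishing fraction of episodes can make the problem superpolynomially hard.

\subsection{Our Contributions}
Our main result determines the sample complexity jointly in the approximation error, the gap and the transition noise.

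\begin{theorem}[Informal]\label{thm:informal}
Consider MDPs with optimality gap at least $\rho$ whose optimal $Q$-function is within $\delta\le\rho/4$ of a $d$-dimensional linear function. Suppose every transition at level $h$ misses its most likely successor with probability at most $\eta_h$. Let $t^*$ be the smallest positive integer $t$, capped at $d$, such that
\begin{equation}\label{eq:tstar}
\delta\le\rho\sqrt{t/d}\qquad\text{and}\qquad\sum_{h=1}^{H-1}\min\Big\{1,\frac{\eta_h}{\rho\sqrt{t/d}}\Big\}\le t .
\end{equation}
Then $\exp(\widetilde\Theta(t^*))$ trajectories are necessary and sufficient for finding a near-optimal policy.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. Taking $\eta_h=0$ gives the threshold of \citet{du2020agnostic}. Taking $\eta_h=1$ gives the lower bound of \citet{wang2021}, with an upper bound that matches its exponent up to logarithms. Taking $\eta_h=\eta$ gives the formula in the abstract. For example, let $\rho$ be constant, $\delta=0$, $H=d$ and $\eta=d^{-5/4}$. Under any policy an episode contains a slip with probability at most $d^{-1/4}$, and yet the sample complexity is $\exp(\widetilde\Theta(d^{1/6}))$.

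The power $2/3$ comes from a balance. An algorithm can tolerate a bias of $\rho\sqrt{t/d}$ in its regression targets at a price of $\exp(\widetilde O(t))$. It then pays another polynomial factor each time this much noise accumulates along a trajectory. The total exponent is about $t+\eta H\sqrt{d/t}/\rho$, and the lower bound shows that optimizing over $t$ is the best one can do.

When the noise is concentrated on a few steps we also identify the base of the exponential.

\begin{theorem}[Informal]
Suppose every trajectory contains at most $k$ random transitions, the agent can recognize them, and $\delta\le\rho/(60\sqrt d)$. Then $\poly(d/\rho)\cdot(60\sqrt d/\rho)^k$ trajectories suffice, with polynomial computation per trajectory. For each fixed $k$, $\widetilde\Omega(\sqrt d/\rho)^k$ trajectories are necessary.
\end{theorem}

Finally, we treat arbitrary classes whose Eluder dimension and log-cardinality are at most $d$ (Theorems~\ref{thm:general} and~\ref{thm:eluder}). Here too the bounds match, but they differ from the linear ones. So the Eluder dimension locates the thresholds correctly and does not determine the complexity above them.

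These results have limits. The characterizations are tight up to logarithmic factors in the exponent. Like the bound of \citet{du2020agnostic}, they concern sample complexity that is independent of the number of actions, and our hard instances have large action sets. The agent is given upper bounds on the noise. In deterministic systems our polynomial factors are larger than those of \citet{du2020agnostic}, and our general bound involves a covering number that theirs does not.

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:linear} explains how we collect data and gives the efficient algorithm for linear functions. Section~\ref{sec:general} handles general classes and larger errors. Section~\ref{sec:tight} combines the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. The hard instances are constructed in the appendix.

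\section{Related Work}\label{sec:related}
Polynomial guarantees for stochastic MDPs use more than an approximation of $Q^*$ and a gap. They assume linear transitions~\citep{jin2020}, a low-variance condition~\citep{du2019provably}, hypercontractive feature distributions~\citep{wang2021}, a generative model~\citep{du2020good}, or the ability to return to visited states~\citep{li2021,mhammedi2024}. We assume none of these. Recent work allows random initial states and rewards when all transitions are deterministic, under linear Bellman completeness~\citep{wu2024,mhammedi2026} or linearity of the $Q$-functions of all policies~\citep{ke2026}. We are not aware of earlier matching bounds in terms of the amount of transition noise.

The $\sqrt d$ amplification of approximation error was found by \citet{du2020good}, and \citet{lattimore2020} give a bandit lower bound of the form $\exp(\Omega(d\delta^2/\rho^2))$. \citet{weisz2021} proved exponential hardness without a gap, using nearly orthogonal actions whose values shrink geometrically. \citet{wang2021} restored the gap by terminating the episode at random. Our hard instances combine these two mechanisms. The additional step is to make continuation a rare event and to spread its probability over many nearly deterministic transitions.

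Dividing states into known and unknown ones goes back to \citet{kearns2002}; see also \citet{li2011}. Learning from the well-estimated final part of a trajectory is used by \citet{wen2013} and \citet{ke2026} in deterministic systems. With random transitions this creates a selection bias, and controlling that bias is our main technical task. Our confidence sets resemble those for regression with interval-valued outcomes~\citep{manski2002}, and the loop in Section~\ref{sec:general} resembles multicalibration~\citep{hebert2018}. The tensor-power argument in Lemma~\ref{lem:dim} is an online version of arguments of \citet{alon2009} and \citet{barvinok2014}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Let $[n]=\{1,\dots,n\}$. We write $\|v\|$ for the Euclidean norm and $\|v\|_M=\sqrt{v^\top Mv}$. The letters $c,C$ denote positive absolute constants whose values may change. A state-action pair is often written as $x=(s,a)$.

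\subsection{Episodic Reinforcement Learning and Transition Noise}
An MDP has finite state and action spaces $\Scal$ and $\Acal$, and its states are divided into levels $1,\dots,H$. An episode begins at a state $s_1$ drawn from an unknown distribution. At level $h$ the agent sees $s_h$, chooses $a_h$, receives a random reward $r_h\ge0$, and moves to $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. We assume $\sum_hr_h\le1$ on every trajectory. The agent can only run whole episodes. All conditions below are imposed only at reachable states.

\begin{definition}[Transition Noise]
A function $\eta:\Scal\times\Acal\to[0,1]$ is a noise bound if it vanishes at level $H$ and every pair $x$ at an earlier level has a \emph{nominal successor} $s'$ with $P(s'\mid x)\ge1-\eta(x)$. The number of random steps at scale $\gamma>0$ is
\[
\kappa(\gamma)=\max_{\text{trajectories}}\ \sum_{h=1}^{H-1}\min\{1,\eta(s_h,a_h)/\gamma\}.
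\]
\end{definition}
The agent knows $\eta$ and an upper bound on $\kappa$. It does not know the nominal successors. If $\eta$ depends only on the level, we call $(\eta_1,\dots,\eta_{H-1})$ a \emph{noise profile}. The initial distribution does not contribute to $\kappa$. If every trajectory has at most $k$ pairs with $\eta>0$, then $\kappa\le k$. In general $\kappa(\gamma)/b\le\kappa(b\gamma)\le\kappa(\gamma)$ for $b\ge1$.

\subsection{Value Functions and the Optimality Gap}
Let $Q^*(s,a)$ be the largest expected reward-to-go after playing $a$ at $s$, and let $V^*(s)=\max_aQ^*(s,a)$, with $V^*(s_{H+1})=0$. A policy is $\epsilon$-optimal if its expected total reward is at least $\E V^*(s_1)-\epsilon$.

\begin{definition}[Optimality Gap]
The MDP has gap at least $\rho\in(0,1]$ if, for every pair, $V^*(s)-Q^*(s,a)$ is either $0$ or at least $\rho$.
\end{definition}

\subsection{Function Approximation and Eluder Dimension}
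A class $\Fcal$ of functions on $\Scal\times\Acal$ has \emph{approximation error} at most $\delta$ if some $f^*\in\Fcal$ satisfies $|f^*-Q^*|\le\delta$ at all pairs. The \emph{linear class} consists of the functions $\theta^\top\phi(x)$ with $\|\theta\|\le1$, for a known map $\phi$ into the unit ball of $\R^d$. The agent knows $\Fcal$, $\rho$ and $\delta$.

\begin{definition}[Eluder Dimension, \citealp{russo2013}]
$\dim_E(\Fcal,\alpha)$ is the largest $n$ for which there are $\alpha'\ge\alpha$, pairs $x_1,\dots,x_n$ and functions $f_i,f_i'\in\Fcal$ such that, for every $i$,
\[
\sum_{j<i}(f_i(x_j)-f_i'(x_j))^2\le\alpha'^2<(f_i(x_i)-f_i'(x_i))^2 .
\]
\end{definition}

\section{Algorithm for Linear Functions}\label{sec:linear}
This section treats linear functions with $\delta=O(\rho/\sqrt d)$. The data collection procedure does not depend on the function class and will be reused in Section~\ref{sec:general}.

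\subsection{Algorithm and High-level Intuition}
We keep a confidence set for the parameter. A pair is \emph{uncertain} if this set does not determine its value to within $\rho/4$. Let $U$ be the set of states that have an uncertain action. Our policy plays such an action in $U$ and is greedy elsewhere. Because of the gap, it is exactly optimal outside $U$.

Consider the last visit to $U$ in an episode. All later actions are optimal, so the return from that step looks like a sample of $Q^*$. In a deterministic system it is one. In a stochastic system it is biased, because we selected the visit by looking at its future. The bias turns out to be at most $\min\{q,1-q\}$, where $q$ is the conditional probability of visiting $U$ again.

We control this quantity in two steps. First, we cut each trajectory into segments that contain noise about $\gamma$. Whether $U$ is visited again \emph{within} a segment is then nearly predetermined. Second, we choose a segment such that visits to $U$ in \emph{later} segments are rarer by a factor of $\gamma$. If there are at most $k$ cuts, such a segment can be found while discarding all but a $\gamma^k$ fraction of the data at worst.

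This makes the bias $O(\gamma)$ on average, but it may be concentrated on a few directions of the feature space. Using only the average would lose another factor of $\sqrt d$ per segment. We therefore record \emph{where} the bias can occur, in the form of observable weights.

\paragraph{Segments and weights.} Fix a trajectory and write $x_h=(s_h,a_h)$. Scan it from the start, and cut after step $h$ whenever the sum of $\eta(x_i)$ since the previous cut, including $i=h$, exceeds $\gamma$. Number the segments $0,1,\dots$. Let $J$ be the number of the segment containing the last visit to $U$, with $J=-1$ if there is no visit. For each $h$ with $s_h\in U$, let $\sigma_h$ be the time of the next visit to $U$, or $H+1$ if there is none. Put
\[
e_h=\sum_{i=h}^{\sigma_h-1}\eta(x_i),\qquad \omega_h=\min\{e_h,\gamma\}+\one\{\sigma_h\le H,\ e_h>\gamma\}.
\]

\begin{algorithm}[tb]
\caption{$\Collect(\pi,U,m)$}\label{alg:collect}
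\begin{algorithmic}[1]
\STATE Run $\pi$ for $n=\lceil 2m/(\epsilon\gamma^k)\rceil$ episodes, and let $n_j$ be the number with $J\ge j$
\STATE \textbf{if} $n_0<\epsilon n/2$ \textbf{then return} \textsc{stop}
\STATE Let $j\ge0$ be the smallest index with $n_{j+1}\le\gamma n_j$
\STATE For each episode with $J=j$, add $(x_h,\sum_{i\ge h}r_i)$ to the list $Y$, where $h$ is its last visit to $U$
\STATE For each episode and each visit $h$ to $U$ in its segment $j$, add $(x_h,\omega_h)$ to the list $W$
\STATE \textbf{return} $Y,W$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:collect} returns labelled data $Y$ and weights $W$. For scalar-, vector- or matrix-valued $g$ we write
\[
Y[g]=\frac1{n_j}\sum_{(x,y)\in Y}g(x,y),\qquad W[g]=\frac1{n_j}\sum_{(x,\omega)\in W}\omega\, g(x).
\]
Algorithm~\ref{alg:linear} uses them to shrink an ellipsoid $\{\theta:\|\theta-\hat\theta\|_\Lambda\le1\}$. Its matrix $\Gamma$ measures the possible bias in each direction, and the update trusts the normal equations only where $\Gamma$ is small.

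\begin{algorithm}[tb]
\caption{Main Algorithm for Linear Functions}\label{alg:linear}
\begin{algorithmic}[1]
\STATE \textbf{set} $\hat\theta=0$ and $\Lambda=I$
\LOOP
\STATE \textbf{set} $\ell(x)=\|\phi(x)\|_{\Lambda^{-1}}$ and $U=\{s:\max_a\ell(s,a)>\rho/4\}$
\STATE Let $\pi(s)$ maximize $\ell(s,a)$ if $s\in U$, and $\hat\theta^\top\phi(s,a)$ otherwise
\STATE \textbf{invoke} $\Collect(\pi,U,m)$; \textbf{if} it returns \textsc{stop} \textbf{then return} $\pi$
\STATE \textbf{set} $z(x)=\Lambda^{-1/2}\phi(x)/\ell(x)$, \ $\Sigma=Y[zz^\top]$, \ $b=Y[z\,(y-\hat\theta^\top\phi)/\ell]$
\STATE \textbf{set} $\Gamma=W[zz^\top]+\gamma\Sigma+\frac\gamma dI$, \ $M=\frac{\rho^2}{80\gamma}\Sigma\Gamma^{-1}\Sigma$, \ $B=(1-\frac1{2d})I+\frac1{2d}M$
\STATE Let $\hat u$ minimize $F(u)=(1-\frac1{2d})\|u\|^2+\frac1{2d}\cdot\frac{\rho^2}{80\gamma}\|b-\Sigma u\|_{\Gamma^{-1}}^2$
\STATE \textbf{set} $\hat\theta=\hat\theta+\Lambda^{-1/2}\hat u$, and then $\Lambda=\Lambda^{1/2}B\Lambda^{1/2}$
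\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{The Analysis}
\begin{theorem}\label{thm:linear}
Let $\gamma=\rho/(60\sqrt d)$ and $\epsilon,p\in(0,1/2]$. Suppose $\delta\le\gamma$, and let $k\ge\lfloor\kappa(\gamma)\rfloor$ be an integer. For a suitable $m$, with probability at least $1-p$, Algorithm~\ref{alg:linear} returns an $\epsilon$-optimal policy after
\[
\widetilde O\Big(\frac{d^4}{\epsilon\rho^2}\Big)\cdot\Big(\frac{60\sqrt d}{\rho}\Big)^k
\]
trajectories. Here $\widetilde O$ hides logarithms of $d$, $k+2$, $1/\rho$ and $1/p$. The computation per trajectory is $\poly(d,H,|\Acal|)$.
\end{theorem}
\begin{proof}
Let $\|\theta\|\le1$ satisfy $|\theta^\top\phi-Q^*|\le\gamma$. We show that each round that does not stop at least doubles $\det\Lambda$ and preserves the following statements, which hold initially.

\paragraph{Induction Hypothesis.} $\|\theta-\hat\theta\|_\Lambda\le1$ and $\Lambda\preceq\gamma^{-2}I$.

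\medskip
It will follow that there are at most $R=\lceil2d\log_2(1/\gamma)\rceil+1$ rounds. Outside $U$, the hypothesis gives $|\hat\theta^\top\phi-Q^*|\le\rho/4+\gamma<\rho/2$ for all actions. So $\pi$ is optimal there, and Lemma~\ref{lem:collect} below applies.

\paragraph{The new ellipsoid contains $\theta$.} For a unit vector $v$, let $g_v(x)=\frac{\rho}{4\ell(x)}v^\top z(x)$ if $\ell(x)>\rho/4$, and $g_v(x)=0$ otherwise. On the data $\|z\|=1$ and $|g_v|\le|v^\top z|$. Apply Lemma~\ref{lem:collect} with $\zeta=\gamma/(2\sqrt d)$ and $p'=p/R$ to the functions $g_v$, for $v$ in a $\zeta/2$-net of the sphere of size at most $(6/\zeta)^d$. This requires $m=\widetilde O(d^2/\gamma^2)$. Moving $v$ by $\zeta/2$ changes each side of \eqref{eq:bias} by at most $\zeta/2$. Hence \eqref{eq:bias} holds for every $g_v$ with $2\zeta$ in place of $\zeta$.

Put $u=\Lambda^{1/2}(\theta-\hat\theta)$. Then $\frac\rho4v^\top(b-\Sigma u)=Y[g_v\cdot(y-\theta^\top\phi)]$, so
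\[
\frac\rho4\,|v^\top(b-\Sigma u)|\le W\big[|v^\top z|\big]+\gamma Y\big[|v^\top z|\big]+\gamma\cdot\frac{\|v\|}{\sqrt d}\le\sqrt{5\gamma}\,\|v\|_\Gamma .
\]
The last step is Cauchy--Schwarz, with total weight $W[1]+\gamma Y[1]+\gamma\le5\gamma$. Therefore $\|b-\Sigma u\|^2_{\Gamma^{-1}}\le80\gamma/\rho^2$, and $F(u)\le1$. Since $F(u)=F(\hat u)+\|u-\hat u\|_B^2$ and $F(\hat u)\ge0$, we get $\|u-\hat u\|_B\le1$. This is the first statement after the update.

\paragraph{The determinant doubles.} By \eqref{eq:mass}, $\tr\Sigma\ge7/8$ and $\tr\Gamma\le5\gamma$. Cauchy--Schwarz for the trace inner product gives $\tr(\Sigma\Gamma^{-1}\Sigma)\ge(\tr\Sigma)^2/\tr\Gamma$. Thus $\tr M\ge(7/8)^2\rho^2/(400\gamma^2)\ge6d$, and
\[
\det B\ge\Big(1-\frac1{2d}\Big)^d\Big(1+\frac{\tr M}{2d}\Big)\ge2 .
\]

\paragraph{The matrix stays bounded.} Since $\Gamma\succeq\gamma\Sigma$, we have $\Sigma\Gamma^{-1}\Sigma\preceq\Sigma/\gamma$. On the data, $\|\Lambda^{1/2}z\|=\|\phi\|/\ell\le4/\rho$. Hence $\Lambda^{1/2}M\Lambda^{1/2}\preceq I/(5\gamma^2)$. The new $\Lambda$ is a convex combination of this matrix and the old $\Lambda$, which completes the induction.

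A union bound over $R$ rounds shows that the algorithm stops, with an $\epsilon$-optimal policy, after at most $R\lceil2m/(\epsilon\gamma^k)\rceil$ trajectories.
\end{proof}

\begin{lemma}\label{lem:collect}
Let $\gamma\le1/8$ and $k\ge\lfloor\kappa(\gamma)\rfloor$. Let $\pi$ be a deterministic policy that plays an optimal action at every state outside $U$. Fix a finite nonempty family $\Gcal$ of functions $\Scal\times\Acal\to[-1,1]$ and numbers $\zeta,p'\in(0,1)$. If $m\ge8\zeta^{-2}\log(4(k+1)|\Gcal|/p')$, the following holds with probability at least $1-p'$.

If $\Collect(\pi,U,m)$ returns \textsc{stop}, then $\pi$ is $\epsilon$-optimal. Otherwise all pairs in $Y$ and $W$ have the form $(s,\pi(s))$ with $s\in U$, and
\begin{gather}
7/8\le Y[1]\le1,\qquad W[1]\le3\gamma,\label{eq:mass}\\
\big|Y[g(x)(Q^*(x)-y)]\big|\le W[|g|]+\zeta\qquad\text{for all }g\in\Gcal.\label{eq:bias}
\end{gather}
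\end{lemma}
\begin{proof}
\emph{The masses.} Every segment that ends with a cut contributes at least $1$ to the sum defining $\kappa(\gamma)$. So $J\le k$ and $n_{k+1}=0$. If the procedure does not stop, the index $j\le k$ exists and $n_j\ge\gamma^kn_0\ge m$. Also $Y[1]=1-n_{j+1}/n_j\in[1-\gamma,1]$.

The noise of a segment, excluding its final step, is at most $\gamma$. Hence the numbers $e_h$ of all but the last visit to $U$ in segment $j$ sum to at most $\gamma$, and so do their weights. The last visit in the segment has weight at most $\gamma+\one\{J>j\}$. Only episodes with $J\ge j$ contribute to $W$, so $W[1]\le2\gamma+n_{j+1}/n_j\le3\gamma$.

\emph{The bias of one visit.} Condition on the history up to a state $s_h\in U$. Write $\sigma=\sigma_h$ and $q=\Pr(\sigma\le H)$. Since $Q^*(x_i)=V^*(s_i)$ for $h<i<\sigma$,
\[
X:=Q^*(x_h)-\sum_{i=h}^{\sigma-1}r_i-V^*(s_\sigma)=\sum_{i=h}^H\one\{i<\sigma\}\big(Q^*(x_i)-r_i-V^*(s_{i+1})\big).
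\]
The event $\{i<\sigma\}$ is determined before the reward and transition of step $i$. The Bellman equations therefore give $\E X=0$. Moreover $|X|\le1$, because $\sum_{i=h}^{\sigma-1}r_i+V^*(s_\sigma)\in[0,1]$. Thus
\begin{equation}\label{eq:minq}
\big|\E[X\one\{\sigma>H\}]\big|=\big|\E[X\one\{\sigma\le H\}]\big|\le\min\{q,1-q\}.
\end{equation}

We claim that $\min\{q,1-q\}\le\E\omega_h$. Let $\tau$ be the first $i\ge h$ such that $i=\sigma$, or $i=H$, or $\eta(x_h)+\dots+\eta(x_i)>\gamma$. Let $\mathcal E$ be the event that one of the steps $h,\dots,\tau-1$ misses its nominal successor. The event $\{i<\tau\}$ is also determined before the transition of step $i$, so
\[
\Pr(\mathcal E)\le\E\sum_{i=h}^{\tau-1}\eta(x_i)\le\E\min\{e_h,\gamma\}.
\]
Outside $\mathcal E$, the path $s_h,\dots,s_\tau$ is one fixed sequence. If $\tau=\sigma$ on this sequence, then $1-q\le\Pr(\mathcal E)$. If not, then $q\le\Pr(\mathcal E)+\Pr(\tau<\sigma\le H)$, and $\tau<\sigma\le H$ implies $e_h>\gamma$. This proves the claim.

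\emph{Concentration.} Fix $j\in\{0,\dots,k\}$ and $g\in\Gcal$. For one episode, let $(x,y)$ be its last visit to $U$ and the return from that visit, and define
\[
Z_\pm=\pm\one\{J=j\}\,g(x)(Q^*(x)-y)-\sum_{h\text{ in segment }j,\ s_h\in U}\omega_h|g(x_h)| .
\]
Whether step $h$ lies in segment $j$ is determined by the earlier steps. Multiplying \eqref{eq:minq} by $|g(x_h)|$, using the claim and summing over $h$ gives $\E Z_\pm\le0$. The variables $Z_\pm$ lie in $[-3,1]$ and vanish unless $J\ge j$. Hence $\E[Z_\pm\mid J\ge j]\le0$.

Condition on which episodes have $J\ge j$. These episodes are independent with the corresponding conditional law. If $n_j\ge m$, Hoeffding's inequality shows that each of the two averages exceeds $\zeta$ with probability at most $e^{-m\zeta^2/8}$. A union bound over $j$, $g$ and the sign gives \eqref{eq:bias} with failure probability at most $p'/2$.

\emph{Stopping.} The policy $\pi$ agrees with an optimal policy until it enters $U$, so its suboptimality is at most $\Pr(J\ge0)$. If this probability exceeds $\epsilon$, a Chernoff bound gives $\Pr(n_0<\epsilon n/2)\le e^{-\epsilon n/8}\le e^{-m/4}\le p'/2$.
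\end{proof}

\section{General Result}\label{sec:general}
We now allow an arbitrary class and any scale $\gamma\le\rho/80$. The second extension is needed for linear functions too, since Theorem~\ref{thm:informal} uses scales far above $\rho/\sqrt d$, where the ellipsoid need not shrink. We state the result for finite classes. An infinite class can be replaced by a finite cover contained in it, with the radius of the cover added to $\delta$.

\subsection{A Two-Scale Dimension}
\begin{definition}
$\dim_\infty(\Fcal,\alpha,\alpha')$ is the largest $n$ for which there are pairs $x_1,\dots,x_n$ and functions $f_i,f_i'\in\Fcal$ such that $|f_i(x_i)-f_i'(x_i)|>\alpha'$ for all $i$, and $|f_i(x_j)-f_i'(x_j)|\le\alpha$ for all $j<i$.
\end{definition}
This quantity cannot increase when we pass to a subclass. Lemma~\ref{lem:dim} bounds it in the two cases we need.

\subsection{Algorithm}
Algorithm~\ref{alg:general} keeps a set $\Vcal$ of candidates. A pair is now uncertain if two candidates differ on it by more than $\rho/4$. After collecting data, the algorithm looks for two candidates that disagree on a noticeable part of the data. Either the labels refute one of them, or that part carries much more than its share of the weight $W$ and is set aside. The total weight is small, so at least half of the data is never set aside.

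\begin{algorithm}[tb]
\caption{Main Algorithm for General Classes}\label{alg:general}
\begin{algorithmic}[1]
\STATE \textbf{set} $\Vcal=\Fcal$ and $\xi=1/(8(D+1))$
\LOOP
\STATE Let $U$ be the set of states with an uncertain action, and fix $f_0\in\Vcal$
\STATE Let $\pi(s)$ be an uncertain action if $s\in U$, and a maximizer of $f_0(s,\cdot)$ otherwise
\STATE \textbf{invoke} $\Collect(\pi,U,m)$; \textbf{if} it returns \textsc{stop} \textbf{then return} $\pi$
\STATE \textbf{set} $G=\Scal\times\Acal$
\WHILE{there are $f,f'\in\Vcal$ such that $T=G\cap\{f-f'>20\gamma\}$ has $Y[\one_T]\ge\xi$}
\STATE Delete every $g\in\Vcal$ with $\big|Y[\one_T(x)(g(x)-y)]\big|>W[\one_T]+2\gamma Y[\one_T]$
\STATE \textbf{if} $f$ and $f'$ both remain in $\Vcal$ \textbf{then set} $G=G\setminus T$
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:general}
Let $\Fcal$ be finite, let $0<\gamma\le\rho/80$ and $\delta\le\gamma$, and let $\epsilon,p\in(0,1/2]$. Let $k\ge\lfloor\kappa(\gamma)\rfloor$ and $D\ge\max\{1,\dim_\infty(\Fcal,20\gamma,\rho/4)\}$ be integers. For a suitable $m$, with probability at least $1-p$, Algorithm~\ref{alg:general} returns an $\epsilon$-optimal policy after
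\[
O\Big(\frac{D^4\log(|\Fcal|(k+1)/p)}{\epsilon\,\gamma^{k+2}}\Big)
\]
trajectories.
\end{theorem}
\begin{proof}
Each iteration of the while loop deletes a candidate or removes $Y$-mass at least $\xi$ from $G$. So the loop terminates, and at most $1/\xi$ sets are removed in a round. Every tested set $T$ is therefore determined by at most $1/\xi+1$ ordered pairs from $\Fcal$. Let $\Gcal$ consist of the indicators of all sets of this form. This family does not depend on the data, and $|\Gcal|\le|\Fcal|^{2/\xi+2}$.

Put $R=2(D+1)$. We use Lemma~\ref{lem:collect} in each of the first $R$ rounds, with $\zeta=\gamma\xi$ and $p'=p/R$. This requires $m=O(D^3\gamma^{-2}\log(|\Fcal|(k+1)/p))$.

\paragraph{Induction Hypothesis.} $f^*\in\Vcal$.

\medskip
Under this hypothesis, $|f_0-Q^*|\le\rho/4+\gamma<\rho/2$ outside $U$, so the lemma applies. For every tested $T$,
\[
\big|Y[\one_T(f^*-y)]\big|\le W[\one_T]+\gamma\xi+\gamma Y[\one_T]\le W[\one_T]+2\gamma Y[\one_T].
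\]
Thus $f^*$ is not deleted, and the hypothesis is preserved. It remains to show that one of the first $R$ rounds stops.

\paragraph{Half of the data remains.} If $T$ is removed from $G$, then both $f$ and $f'$ passed the test on $T$. Hence
\[
20\gamma Y[\one_T]\le Y[\one_T(f-f')]\le2W[\one_T]+4\gamma Y[\one_T],
\]
that is, $Y[\one_T]\le W[\one_T]/(8\gamma)$. The removed sets are disjoint. By \eqref{eq:mass} their total $Y$-mass is at most $3/8$, so $Y[\one_G]\ge1/2$ at the end of the round.

Let $\mu_l$ be the empirical distribution of the pairs of $Y$ that lie in $G$ at the end of round $l$. The exit condition of the while loop, applied to both orders of $f$ and $f'$, gives
\begin{equation}\label{eq:agree}
\mu_l\{|f-f'|>20\gamma\}\le4\xi\qquad\text{for all $f,f'$ that survive round $l$.}
\end{equation}

\paragraph{The number of rounds.} Suppose that $R$ rounds pass without stopping, and fix their data. Draw $x_l\sim\mu_l$ independently for $l\in[R]$. The pair $x_l$ was uncertain at the start of round $l$. So we may choose, as a function of $x_l$ alone, two candidates $f_l,f_l'$ present at that time that differ by more than $\rho/4$ at $x_l$.

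Call $i<l$ a conflict if $|f_l(x_i)-f_l'(x_i)|>20\gamma$. Both functions survived round $i$ and are independent of $x_i$. By \eqref{eq:agree}, the expected number of conflicts is at most $\binom R2\cdot4\xi\le R/2$. Take an outcome with at most $R/2$ conflicts and delete one index from each. At least $D+1$ indices remain, which contradicts the choice of $D$.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $0<\alpha<\alpha'\le1$.
\begin{enumerate}
\item If $\dim_E(\Fcal,\alpha')\le d$ and $\alpha\le\alpha'/\sqrt d$, then $\dim_\infty(\Fcal,\alpha,\alpha')\le d$.
\item If $\Fcal$ is the linear class, $t\in[d]$ and $\alpha\le\frac{\alpha'}6\sqrt{t/d}$, then $\dim_\infty(\Fcal,\alpha,\alpha')\le2t(6d/t)^t\log_2(2/\alpha)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:dim}.

\section{Tight Bounds}\label{sec:tight}
Throughout this section, $d\ge2$, $\rho\le1/15$, $\delta\le\rho/4$ and $H>L:=\lceil\log_5(1/\rho)\rceil$. An algorithm \emph{solves} a family of instances if, on each of them, it returns a $1/6$-optimal policy with probability at least $2/3$.

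Fix a noise profile. Let $N$ be the least number of trajectories that solves all instances with this profile, gap at least $\rho$, and a $d$-dimensional linear class of approximation error at most $\delta$. The numbers of states and actions are unrestricted. Define $N_E$ in the same way, with the linear class replaced by an arbitrary known class satisfying $\dim_E(\Fcal,\rho/4)\le d$ and $\log|\Fcal|\le d$. Here $\widetilde\Theta$ hides powers of $\log(d/\rho)$.

\begin{theorem}\label{thm:main}
Let $t^*$ be the smallest $t\in[d]$ that satisfies \eqref{eq:tstar}, or $d$ if there is none. Then
\[
\frac{c\,t^*}{\log(1/\rho)}\ \le\ \log(N+2)\ \le\ C\,t^*\log(d/\rho).
\]
\end{theorem}

\begin{theorem}\label{thm:k}
Let $1\le k\le cd/\log(d/\rho)$, $H>k(L+1)$ and $\delta\le\rho/(60\sqrt d)$. Let $\eta_h=1$ for $h=L+1,2(L+1),\dots,k(L+1)$, and $\eta_h=0$ otherwise. Then
\[
\frac19\Big(\frac{c\sqrt d}{\rho\sqrt{k\log(d/\rho)}}\Big)^k\ \le\ N+1\ \le\ \widetilde O\Big(\frac{d^4}{\rho^2}\Big)\Big(\frac{60\sqrt d}{\rho}\Big)^k .
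\]
\end{theorem}

\begin{theorem}\label{thm:eluder}
If $\delta\le\rho/(80\sqrt d)$, then $\log(N_E+2)=\widetilde\Theta\big(\min\{d,\,1+\kappa(\rho/\sqrt d)\}\big)$. If $\delta\ge C\rho\sqrt{L/d}$, then $\log(N_E+2)=\widetilde\Theta(d)$, even for the zero profile.
\end{theorem}

All three lower bounds come from one construction. Call an $A\times A$ matrix $K$ \emph{$\beta$-incoherent} if its diagonal entries are $1$ and its other entries lie in $[-\beta,\beta]$. Put $K_b(a,w)=b+(1-b)K(a,w)$. Let $\Fcal_K$ consist of the functions
\[
f_w(\lambda,b,a)=\lambda K_b(a,w),\qquad w\in[A],
\]
on $[0,\frac12]\times[0,1]\times[A]$. We regard them as functions of state-action pairs by giving each pair a known \emph{label} $(\lambda,b,a)$.

\begin{proposition}\label{prop:lower}
Let $K$ be $\beta$-incoherent, with $0<\beta\le1/16$. In each case below there is a family of MDPs with a fixed initial state, deterministic rewards, gap at least $\rho$ and function class $\Fcal_K$, such that solving it with $n$ trajectories requires the stated inequality.
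\begin{enumerate}
\item For any noise profile and $\delta=0$: \ $9(n+1)\ge\min\{A/(2L),\ 4^{\kappa(960\rho\beta)/(L+2)-1}\}$.
\item For the profile of Theorem~\ref{thm:k} and $\delta=0$: \ $9(n+1)\ge\min\{A/(2L),\ (720\rho\beta)^{-k}\}$.
\item For deterministic transitions and $\delta=360\rho\beta$: \ $9(n+1)\ge A/(2L)$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:lower}. We use two more facts.

First, for $A=\lfloor e^{\beta^2d/8}\rfloor$ there is a $\beta$-incoherent $K$ for which $\Fcal_K$ is contained in a $d$-dimensional linear class. Draw $v_1,\dots,v_A$ uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. Each inner product of distinct vectors exceeds $\beta$ in absolute value with probability at most $2e^{-\beta^2d/4}$. There are fewer than $A^2/2$ pairs, so $K(a,w)=v_a^\top v_w$ is $\beta$-incoherent for some outcome. Take $\phi(\lambda,b,a)=\sqrt2\lambda\,(b,(1-b)v_a)$ and $\theta_w=(1,v_w)/\sqrt2$. Both have norm at most $1$, and $\theta_w^\top\phi=f_w$.

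Second, a class of $n\ge2$ functions with approximation error below $\rho/2$ can be solved by \emph{enumeration}. One of its greedy policies is optimal, so it suffices to evaluate each on $O(\log n)$ trajectories.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\gamma_t=\rho\sqrt{t/d}$.

\emph{Upper bound.} Let $t=960^2t^*$. If $t>d$, apply enumeration to a $\rho/8$-net of the unit ball. This gives $\log(N+2)\le Cd\log(1/\rho)$, which is enough. If $t\le d$, then $t^*<d$, so $t^*$ satisfies \eqref{eq:tstar}. Put $\gamma=\gamma_t/480=2\gamma_{t^*}$. A $\gamma/2$-net of the unit ball gives a class of size at most $(6/\gamma)^d$ with approximation error at most $\gamma$. Moreover $\kappa(\gamma)\le t^*$. Since $20\gamma=\frac{\rho/4}{6}\sqrt{t/d}$, Lemma~\ref{lem:dim} allows $\log D=O(t\log(d/\rho))$. Theorem~\ref{thm:general} with $k=t^*$ gives the bound.

\emph{Lower bound.} Since $\log(N+2)\ge\log2$, it suffices to prove $\log(N+1)\ge cs/L-C$ when $s:=t^*-1\ge L$. Take $\beta=\sqrt{s/d}/960$, so that $960\rho\beta=\gamma_s$. Then $\log(A/(2L))\ge cs-C$, because $L\le s$. The integer $s$ violates \eqref{eq:tstar}. If $\delta>\gamma_s$, apply the third case of Proposition~\ref{prop:lower}. Otherwise $\kappa(\gamma_s)>s$, and the first case applies.
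\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
The upper bound is Theorem~\ref{thm:linear}. For the lower bound take $\beta=\sqrt{32k\log(d/\rho)/d}$, which is at most $1/16$ by the assumption on $k$. Then $A=\lfloor(d/\rho)^{4k}\rfloor$ and $A/(2L)\ge(d/\rho)^k\ge(720\rho\beta)^{-k}$. Apply the second case of Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eluder}]
Enumeration gives $\log(N_E+2)=O(d)$. For $\delta\le\gamma:=\rho/(80\sqrt d)$, use Theorem~\ref{thm:general} with $D=d$, which Lemma~\ref{lem:dim} allows, and $k\le80\kappa(\rho/\sqrt d)$.

For the lower bounds we may assume $d\ge CL^2$, since they are trivial otherwise. Lemma~\ref{lem:random} in Appendix~\ref{app:dim}, with $\beta^{-2}=cd/L$, gives an admissible class $\Fcal_K$ with $\log(A/(2L))=\Omega(d/L)$. Also $\kappa(960\rho\beta)=\Omega(\kappa(\rho/\sqrt d)/\sqrt L)$ and $360\rho\beta=O(\rho\sqrt{L/d})$. Apply the first and third cases of Proposition~\ref{prop:lower}.
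\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithmic factors in the exponent, how the sample complexity of agnostic $Q$-learning with a gap depends on transition noise and approximation error. The ratio $\rho/\sqrt d$ from the deterministic theory governs the stochastic problem as well. It is the amount of noise that can be absorbed at polynomial cost, and its inverse is the price of one fully random step. It remains open to find the corresponding law for small action sets, and to handle noise whose total amount is known but whose location is not.

\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
The action set is $[A]$, and one secret action $w$ is rewarded. As in \citet{weisz2021}, each wrong guess shrinks the value. We stop the shrinking before it destroys the gap, and one last wrong guess leaves a value of $O(\rho\beta)$. A value this small can be carried entirely by an event of probability $O(\rho\beta)$ that returns the agent to a valuable state. This is a rare-event form of the termination device of \citet{wang2021}.

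\paragraph{States and transitions.} We first define an MDP $M_0$ with zero rewards. Each state also records its level. There are three kinds of states.

The \emph{dead state} is absorbing, and its labels have $\lambda=0$.

A \emph{decision state} has a size $\nu$ and a payoff table $u:[A]\to\R$. The initial state has $\nu=1/3$ and $u\equiv1/3$. Every other decision state has the form $\mathsf D(\lambda,b,a_0)$ with $b\in\{2\beta,1/8\}$, where
\[
\nu=\lambda b,\qquad u(a_0)=0,\qquad u(a)=\lambda K_b(a_0,a)\in[\nu/2,3\nu/2]\quad\text{for }a\ne a_0 .
\]
The range of $u(a)$ follows from $b\ge2\beta$. Action $a$ at a decision state behaves as follows.
\begin{itemize}
\item If $u(a)=0$, its label has $\lambda=0$ and it leads to the dead state.
\item If $u(a)>0$ and $\nu>80\rho$, it has label $(u(a),1/8,a)$ and leads to $\mathsf D(u(a),1/8,a)$.
\item If $u(a)>0$ and $\nu\le80\rho$, it has label $(u(a),2\beta,a)$ and leads to $\mathsf W(6\beta u(a),a)$.
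\end{itemize}

At a \emph{waiting state} $\mathsf W(z,a_0)$, all actions have label $(z/(6\beta),2\beta,a_0)$ and the same effect. At level $h<H$, put $q=\min\{\eta_h,z\}$. With probability $q$ the next state is $\mathsf D(1/(6\beta),2\beta,a_0)$, which has size $1/3$. We call this a \emph{revival}. Otherwise the next state is $\mathsf W(z',a_0)$, where
\begin{equation}\label{eq:z}
z=q+(1-q)z' .
\end{equation}
We identify $\mathsf W(0,a_0)$ with the dead state. These are the only random transitions, and they obey the noise profile.

A step from one decision state to another multiplies the size by a factor in $[1/16,3/16]$. Hence all sizes lie in $[5\rho,1/3]$, all payoffs are at most $1/2$, and at most $L$ decision states occur consecutively. Since $z'\le z$, every waiting state has
\[
z\le\bar z:=\min\{3\beta,\ 720\rho\beta\}\le1/4 .
\]
In particular, all labels have $\lambda\le1/2$.

\paragraph{The instances.} For $w\in[A]$, the MDP $M_w$ has the same states and labels as $M_0$, with two changes. At a decision state before level $H$, action $w$ pays $u(w)$ and leads to the dead state. At level $H$, every pair $x$ pays $f_w(x)$. Reachable states of $M_w$ have $a_0\ne w$. Each trajectory has at most one nonzero reward, and it lies in $[0,1/2]$.

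We verify by backward induction that $Q^*=f_w$ at reachable states, that $V^*=u(w)$ at decision states, and that $V^*(\mathsf W(z,a_0))=zK_{2\beta}(a_0,w)/(6\beta)$. At level $H$, $Q^*=f_w$ by definition. At an earlier waiting state, the identity follows from \eqref{eq:z}. At an earlier decision state, action $w$ has value $u(w)$. Any other action with label $(u(a),b,a)$ leads to a state of value $u(a)K_b(a,w)$. Both values agree with $f_w$. At every level, for $a\ne w$,
\[
u(w)-u(a)K_b(a,w)\ge\frac\nu2-\frac{3\nu}2\cdot\frac3{16}=\frac{7\nu}{32}\ge\rho .
\]
So $V^*=u(w)$ at decision states, and the gap there is at least $\rho$. At other states all actions tie. The optimal value of $M_w$ is $1/3$.

\paragraph{Indistinguishability.} Suppose that in $M_0$, under any way of choosing actions, the state at level $H$ is dead with probability at least $1-p_0$. Run a solving algorithm for $n$ episodes and then run its output policy for one more. Couple the executions on $M_0$ and on $M_w$, with $w$ uniform. They agree, and no reward is received, unless the execution on $M_0$ plays $w$ at a decision state or reaches level $H$ alive.

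By \eqref{eq:z}, a run of waiting states ends in a revival with conditional probability at most $\bar z$. An episode of $M_0$ therefore contains at most $L\sum_{i\ge0}4^{-i}\le2L$ decision states in expectation. The execution on $M_0$ is independent of $w$. Thus the expected reward of the final episode on $M_w$ is at most $\frac12(n+1)(2L/A+p_0)$. It is at least $\frac23\cdot\frac16$, because the algorithm solves the family. Hence
\begin{equation}\label{eq:lb}
9(n+1)\ge\min\{A/(2L),\ 1/p_0\}.
\end{equation}
It remains to bound $p_0$.

\paragraph{Case 1.} A step that stays in a live waiting state has $q=\eta_h$. By \eqref{eq:z}, it reduces $z$ by $q(1-z')\ge\frac34\eta_h$. The numbers $\eta_h$ over consecutive steps of this kind therefore sum to at most $\frac43\bar z\le960\rho\beta$.

Consider a trajectory that is alive at level $H$ and has $R$ revivals. It splits into $R+1$ pieces. Each piece consists of at most $L$ decision steps, a run of waiting steps as above, and at most one revival. So each contributes at most $L+2$ to $\kappa(960\rho\beta)$, and $R\ge\kappa(960\rho\beta)/(L+2)-1$. The probability of at least $i$ revivals is at most $\bar z^{\,i}\le4^{-i}$. Substituting into \eqref{eq:lb} proves this case.

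\paragraph{Case 2.} Revivals occur only at the $k$ random levels, and a run of decision states has length at most $L$. So a live trajectory is in a waiting state at each random level. There $q=z$, and it either revives or dies. Hence $p_0\le\bar z^{\,k}\le(720\rho\beta)^k$.

\paragraph{Case 3.} In $M_0$ and every $M_w$, redirect all transitions into waiting states to the dead state, keeping the labels. The system becomes deterministic. Action $w$ remains optimal at decision states, so $Q^*$ changes only at the redirected pairs. There it falls to $0$ from at most $120\rho\cdot3\beta=360\rho\beta$, and the gap does not decrease. Since $H>L$, we have $p_0=0$, and \eqref{eq:lb} applies. \qed

\section{Dimension Bounds for Sections~\ref{sec:general} and~\ref{sec:tight}}\label{app:dim}
\begin{proof}[Proof of Lemma~\ref{lem:dim}]
For the first part, a sequence of length $d+1$ would satisfy $\sum_{j<i}(f_i(x_j)-f'_i(x_j))^2\le d\alpha^2\le\alpha'^2$ for every $i$. This would give $\dim_E(\Fcal,\alpha')>d$.

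For the second part, take a sequence of length $n$, and let $\theta_i,\theta_i'$ be the parameters of $f_i,f_i'$. Put $X_i=\phi(x_i)^{\otimes t}$ and $\Theta_i=(\theta_i-\theta_i')^{\otimes t}$. These lie in the space of symmetric tensors, whose dimension is $r=\binom{d+t-1}t\le(6d/t)^t$. They satisfy
\[
\|X_i\|\le1,\qquad\|\Theta_i\|\le2^t,\qquad|\Theta_i^\top X_i|>\alpha'^{\,t},\qquad|\Theta_i^\top X_j|\le\alpha^t\quad(j<i).
\]
Let $\Lambda_1=(\alpha/2)^{2t}I$ and $\Lambda_{i+1}=(1-\frac1{2r})\Lambda_i+\frac1{2r}X_iX_i^\top$. Then $\Lambda_i$ is a convex combination of $\Lambda_1$ and the matrices $X_jX_j^\top$ with $j<i$. So $\Lambda_i\preceq I$ and $\|\Theta_i\|_{\Lambda_i}\le\alpha^t$. By Cauchy--Schwarz,
\[
\|X_i\|^2_{\Lambda_i^{-1}}\ge(\alpha'/\alpha)^{2t}\ge(36d/t)^t\ge6r .
\]
The matrix determinant lemma gives $\det\Lambda_{i+1}\ge4(1-\frac1{2r})^r\det\Lambda_i\ge2\det\Lambda_i$. Hence $2^n(\alpha/2)^{2tr}\le1$, which is the claim.
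\end{proof}

\begin{lemma}\label{lem:random}
Let $0<\beta\le1/16$, $\rho\le1/15$ and $A=\lfloor e^{1/\beta^2}\rfloor$. There is a $\beta$-incoherent $A\times A$ matrix $K$ with $\dim_E(\Fcal_K,\rho/4)=O(\beta^{-2}\log(1/\rho))$.
\end{lemma}
\begin{proof}
Draw the off-diagonal entries independently and uniformly from $\{\pm\beta\}$. Let $r=\lceil40\beta^{-2}\rceil$ and $n=10r$. An \emph{obstruction} is a set of $n$ rows together with a forest of $r$ edges on the columns, such that the two columns of each edge differ on fewer than $\beta^{-2}$ of these rows.

Fix the rows and the forest. We can choose $n/2$ of the rows whose indices are not vertices of the forest. On them, the $rn/2$ indicators that the two columns of an edge differ are independent fair bits. An obstruction requires their average to be below $1/4$, which has probability at most $e^{-n^2/160}$. There are at most $A^{n+2r}\le e^{n^2/300}$ choices of rows and forest. So some $K$ has no obstruction, and we fix it.

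Take an Eluder sequence with labels $(\lambda_i,b_i,a_i)$ and witnesses $f_{w_i},f_{w_i'}$. Put $\mu_i=\lambda_i(1-b_i)$ and $E_i(a)=K(a,w_i)-K(a,w_i')$. Then
\[
\sum_{j<i}\mu_j^2E_i(a_j)^2<\mu_i^2E_i(a_i)^2\qquad\text{and}\qquad\rho/8<\mu_i\le1/2 .
\]
Losing a factor of $O(\log(1/\rho))$ in the length, pass to a subsequence on which the numbers $\mu_i^2$ are within a factor of $2$ of each other. On it,
\begin{equation}\label{eq:sub}
\sum_{j<i}E_i(a_j)^2<2E_i(a_i)^2\le4 .
\end{equation}
By \eqref{eq:sub}, no row occurs three times. Losing another factor of $2$, we may assume that the rows $a_i$ are distinct. It suffices to show that this sequence has length below $2n$.

Suppose not. Every nonzero $|E_i(a)|$ is at least $2\beta$. So \eqref{eq:sub} shows that columns $w_i$ and $w_i'$ differ on fewer than $\beta^{-2}$ earlier rows. Form the graph with edges $\{w_i,w_i'\}$ for $n<i\le2n$, and let $v$ be the number of vertices they cover.

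At least $n-v$ of these indices $i$ have $a_i$ outside the vertex set. For each such index, $|E_i(a_i)|=2\beta$, so by \eqref{eq:sub} its two columns differ on at most one earlier row. Keep each such index independently with probability $1/2$. Call an index \emph{clean} if it is kept and no earlier kept row separates its two columns. The expected number of clean indices is at least $(n-v)/4$. Each clean row strictly refines the partition of the $v$ columns by their values on the earlier kept rows, so there are never more than $v$ clean indices. Therefore $v\ge n/5$.

A graph on $v$ vertices with no isolated vertex contains a forest with at least $v/2\ge r$ edges. Any $r$ of these edges, together with the rows $a_1,\dots,a_n$, form an obstruction. This is a contradiction.
\end{proof}

\end{document}
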